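# Posted Prices Are Optimal for Fractional Online Packing against Additively Constrained Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constrained adversary model of Jiang, Lu, Tang and Zhang, the input is adversarial, but its offline solution must agree with a prediction. We study fractional online packing in this model, with adversarial arrivals and markets of unbounded size. We allow any prediction about the counts of the kinds of options in an offline solution, provided that it survives merging two markets. We prove that a linear guarantee is achievable if and only if it is certified by static posted prices, with one price curve per resource. Thus every failure of the primal-dual method in this setting yields a hard instance for all algorithms.

For edge-weighted bipartite matching, the characterization also holds for randomized integral algorithms. One can guarantee $\sum_v F(w_v)$, where $w_v$ is the optimal weight at offline vertex $v$, exactly when $F$ lies below a non-negative, non-decreasing, 1-Lipschitz function $f$ with $\int_0^\infty f(y)y^{-2}dy\le 1$. We also determine the optimal fractional competitive ratio for uniform hypergraph matching, for every edge size and every common prediction interval, under both edge and vertex arrivals.

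## 1. Introduction

Many online allocation algorithms follow one recipe. Each resource has a price that rises as it is consumed, and each request buys its best option at the current prices. The best price curve often gives the optimal competitive ratio. Proving this, however, has required a separate hard instance for each problem.

Predictions multiply the number of such problems. Jiang et al. (2021) studied a *constrained adversary*, whose optimal solution must be consistent with given prediction intervals. They found the optimal ratio for selecting one item in adversarial order, and designed a pricing algorithm for edge-weighted bipartite matching. Their motivation came from confidence intervals. But a statistical forecast rarely promises that every interval is correct. More often it bounds the average error, promises that most intervals are correct, or describes the distribution of the optimal weights. Such promises couple the resources, so an algorithm might benefit from using what it sees at one resource to reprice the others.

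We show that, for a large class of problems and predictions, neither this nor any other idea improves on static prices in the worst case.

### 1.1. Our Models and Contributions

All results concern adversarial arrivals without free disposal, and the worst case ranges over markets of every size. Our hardness results apply to fractional algorithms, and hence to randomized integral ones.

**Online Packing.** Each request is an arbitrary menu of options, and each option earns a reward and consumes several resources. A prediction restricts how many options of each kind an offline solution uses. We call it *additive* if merging two consistent markets gives a consistent market. Prediction intervals, coverage rates and bounds on the average error are all additive.

In Section 3, we prove that for every additive prediction, a linear guarantee is fractionally achievable if and only if some family of price curves certifies it. The main step is a single construction that converts an obstruction to pricing into an adversary.

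**Online Bipartite Matching.** In Section 4, the characterization becomes explicit and extends to randomized integral algorithms. The achievable per-vertex guarantees are those dominated by a function $f$ with

$$f(0)=0,\qquad 0\le f'\le 1,\qquad \int_0^\infty \frac{f(y)}{y^2}\,dy\le 1 .$$

The integral condition is already present for a single item. The entire cost of the matching structure is the condition $f'\le1$. This gives a formula for the optimal ratio under every additive prediction.

**Graphs and Hypergraphs.** In Section 5, each edge uses $d$ offline vertices and the optimal weights lie in a common interval $[1,\Delta]$. We find the optimal fractional ratio for all $d$ and $\Delta$. For edge arrivals in graphs, its reciprocal is

$$2\ln\big(\sqrt\Delta+\sqrt{\Delta-1}\big)+2\big(\Delta-\sqrt{\Delta^2-\Delta}\big).$$

For unweighted $(d+1)$-uniform hypergraphs with one online vertex per edge, the ratio is

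$$\max_{r\ge e}\ \frac{r-1}{(r+d-1)\ln r}.$$

This is $1-1/e$ for $d=1$, and the ratio $\frac{e-1}{e+1}$ of Borst et al. (2025) for $d=2$. We are not aware of earlier exact values for $d\ge3$. For those $d$, vertex arrivals and edge arrivals have the same ratio at every $\Delta$.

**Comparison with Earlier Tight Bounds.** The closest results are those of Devanur & Jain (2012) for concave returns, Huang & Kim (2015) for production costs, and Ma & Simchi-Levi (2020) for matching with a known set of possible weights at each vertex. Each shows that primal-dual pricing is optimal across a family of problems, through a condition on one resource at a time. Our theorem allows options that couple several resources and predictions that couple the whole market.

Our adversary retires its least loaded resources, as in the classical triangular instances (Karp et al., 1990; Kalyanasundaram & Pruhs, 2000). It also offers edges between vertices of different ages, as in the $1/2$ bound of Gamlath et al. (2019) for edge arrivals. Our contribution is to show that these two devices can realize *every* obstruction to pricing.

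### 1.2. Related Work

**Algorithms with Predictions.** Antoniadis et al. (2020) introduced predictions of the optimal weight at each offline vertex, under random arrivals. Beyhaghi et al. (2026) also study random-order selection and matching with predictions. Jin & Ma (2022) give tight robustness-consistency trade-offs for two-stage matching.

**Single Item Selection.** Ball & Queyranne (2009) give optimal ratios for one resource with known possible prices. An integral condition of the form $\int f(y)y^{-2}dy\le1$ characterizes guarantees in terms of a running maximum in the work of Dawid et al. (2011).

**Online Packing and Matching.** Our algorithms and their analyses follow the standard primal-dual method (Buchbinder & Naor, 2009). The rounding in Section 4 is the Ranking-like rounding of Jiang et al. (2021), which builds on Aggarwal et al. (2011) and Devanur et al. (2013). Tröbst & Udwani (2024) show that the fractional ratio for hypergraph edge arrivals is $(1+o(1))/\ln d$. Kesselheim et al. (2026) use minimax duality in the other direction, to design online algorithms.

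## 2. Preliminaries

A *market* is a finite set of resources, known in advance. Each resource has capacity 1 and a *type*. The type records what we are told about the resource, such as its prediction interval. The set of types is arbitrary.

A *class* $o$ has a reward $w_o\ge0$, a flag $b_o\in\{0,1\}$, and a finite non-empty set of *slots*. Each slot $s$ has a type $\tau_s$ and a size $a_s\in(0,1]$. An *option* of class $o$ places the slots on distinct resources of the corresponding types.

A *request* is a finite menu of options. On its arrival, the algorithm irrevocably chooses an amount $x_e\ge0$ of each option $e$, subject to $\sum_e b_ex_e\le1$. It earns $w_ex_e$ and adds $a_sx_e$ to the load of the resource in slot $s$. Loads may not exceed 1. The flag $b=1$ models an arriving vertex, and $b=0$ models an arriving edge or column of a packing program.

An *allocation* is any feasible choice of amounts for all requests. Its *histogram* $m$ lists the total amount $m_o$ of each class. For a real function $F$ on classes, write $F(m)=\sum_o m_oF(o)$.

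An *additive prediction* is a set $\Pi$ of integer histograms that is closed under addition. An algorithm *meets* $(\Pi,F)$ if, on every market and instance, $\mathbb E[\mathrm{ALG}]\ge F(m)$ whenever the instance has an allocation with histogram $m\in\Pi$. The pair $(\Pi,F)$ is *achievable* if $(\Pi,\theta F)$ can be met for every $\theta\in(0,1)$. The choice $F(o)=\Gamma w_o$ corresponds to competitive ratio $\Gamma$.

This definition lets the prediction describe any allocation. In Sections 4 and 5 it describes an optimal one, as in Jiang et al. (2021).

**Revenue Curves.** Let $\mathcal F$ be the set of non-decreasing functions $f:[0,\infty)\to[0,\infty)$ with

$$\int_0^\infty \frac{f(y)}{y^2}\,dy\le1 .$$

Monotonicity gives $f(y)/y\le\int_y^\infty f(t)t^{-2}dt$. Hence $f(y)\le y$ for all $y$, and $f(y)/y\to0$ as $y\to\infty$.

Let $f^+\ge f$ be the right-continuous version of $f$. By Fubini's theorem, the measure $df^+(p)/p$ has total mass $\int f(y)y^{-2}dy$. Placing the remaining mass at $+\infty$ gives a price distribution $\nu$ with

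$$\mathbb E_{p\sim\nu}\big[p\cdot\mathbf 1\{p\le y\}\big]=f^+(y). \tag{1}$$

**Certificates.** A *quote* for class $o$ consists of a price $y_s\ge0$ for each slot and a number $z\ge0$ such that

$$\sum_s a_sy_s+b_oz\ge w_o. \tag{2}$$

Given curves $\mathbf f=(f_\tau)$, one from $\mathcal F$ for each type, the *cost* of a quote $q$ is

$$c_{\mathbf f}(q)=\sum_s a_sf_{\tau_s}(y_s)+b_oz .$$

Let $\varphi_{\mathbf f}(o)$ be the infimum of this cost over all quotes for $o$.

## 3. Online Packing with Predictions

**Theorem 3.1.** *Let $\Pi$ be an additive prediction and $F$ a real function on classes. Then $(\Pi,F)$ is achievable by fractional algorithms if and only if there are curves $\mathbf f$ with*

$$\varphi_{\mathbf f}(m)\ge F(m)\qquad\text{for all } m\in\Pi. \tag{3}$$

We first give the algorithm and then prove its optimality.

**Fractional Algorithm.** For a resource $v$, let $\nu$ be the price distribution of its type. Define

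$$g_v(L)=\inf\{y:\nu([0,y])>L\},\qquad G_v(L)=\int_0^L g_v(t)\,dt,$$

where $\inf\emptyset=\infty$. The price $g_v$ is non-decreasing and right-continuous, and it is infinite for $L\ge1$. If $y<g_v(L)$, then $\nu([0,y])\le L$. So (1) gives

$$G_v(L)\ge f_{\tau(v)}(y)\qquad\text{whenever } y<g_v(L)\text{ or } y=0. \tag{4}$$

> **Algorithm 1** Online packing with static price curves
>
> 1. Fix $\mathbf f$ and $\theta\in(0,1)$. Set all loads $L_v$ to 0.
> 2. When a request arrives, let $L_v(x)$ be the load of $v$ that would result from amounts $x$.
> 3. Among all $x\ge0$ with $\sum_e b_ex_e\le1$, choose one that maximizes the utility
> $$U(x)=\sum_e w_ex_e-\theta\sum_v\big(G_v(L_v(x))-G_v(L_v)\big).$$
> 4. Update the loads.

The discount $\theta$ serves only to break ties. The function $U$ is concave and upper semicontinuous, with $U(0)=0$. It equals $-\infty$ when a capacity is violated. Hence the maximum is attained at a feasible point.

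**Lemma 3.1.** *Algorithm 1 earns at least $\theta\,\varphi_{\mathbf f}(m)$ for the histogram $m$ of every allocation.*

*Proof.* Consider request $j$. Let $x$ be the algorithm's choice, let $u_j=U(x)\ge0$, and let $L'$ be the resulting loads. Take an option $e$ in the menu, of class $o$, that places slot $s$ on resource $v_s$. We claim that

$$\varphi_{\mathbf f}(o)\le\sum_s a_sG_{v_s}(L'_{v_s})+b_ou_j. \tag{5}$$

Suppose $g_{v_s}(L'_{v_s})=\infty$ for some $s$. Take the quote with $y_s=w_o/a_s$ and all other entries zero. Then (5) follows from (4).

Otherwise, let $x^\epsilon$ be $x$ with $\epsilon$ added to coordinate $e$. The vector $x^\epsilon/(1+b_o\epsilon)$ is a candidate in Step 3. By concavity and $U(0)=0$,

$$U(x^\epsilon)\le(1+b_o\epsilon)\,U\!\left(\frac{x^\epsilon}{1+b_o\epsilon}\right)\le(1+b_o\epsilon)\,u_j .$$

Taking the right derivative at $\epsilon=0$ gives

$$w_o-\theta\sum_s a_sg_{v_s}(L'_{v_s})\le b_ou_j.$$

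Thus $y_s=\theta g_{v_s}(L'_{v_s})$ and $z=u_j$ form a quote, and (4) again gives (5).

Inequality (5) remains true for the final loads $L$. Multiply it by the amount of $e$ in the given allocation, and sum over all options and requests. By feasibility,

$$\varphi_{\mathbf f}(m)\le\sum_vG_v(L_v)+\sum_ju_j .$$

The lemma follows because $\mathrm{ALG}=\theta\sum_vG_v(L_v)+\sum_ju_j$. □

**Optimality.** Let $Q$ be a finite list of quotes, with repetitions allowed. Write $m_Q$ for the histogram of its classes and $c_{\mathbf f}(Q)$ for its total cost. We first show that when pricing fails, one list defeats all curves at once.

**Lemma 3.2.** *If no $\mathbf f$ satisfies (3), then there is a list $Q$ with $m_Q\in\Pi$ and $\max_{\mathbf f}c_{\mathbf f}(Q)<F(m_Q)$.*

*Proof.* For non-decreasing $f\ge0$, the integral $\int f(y)y^{-2}dy$ is the supremum of the finite sums $\sum_k f(y_k)(1/y_k-1/y_{k+1})$ over increasing positive sequences. So $\mathcal F$ is a closed subset of $\prod_{y\ge0}[0,y]$ in the product topology. By Tychonoff's theorem, the set $\mathcal K$ of all families $\mathbf f$ is compact. It is also convex.

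For each list $Q$ with $m_Q\in\Pi$, the function $E_Q(\mathbf f)=c_{\mathbf f}(Q)-F(m_Q)$ is continuous and affine on $\mathcal K$. Every $\mathbf f$ violates (3) at some $m$. Choosing quotes of nearly minimum cost for the classes of that $m$ gives a list with $E_Q(\mathbf f)<0$. So the open sets $\{E_Q<0\}$ cover $\mathcal K$, and finitely many lists $Q_1,\dots,Q_n$ suffice.

The image of $\mathcal K$ under $(E_{Q_1},\dots,E_{Q_n})$ is compact, convex and disjoint from the non-negative orthant. Strict separation gives $\kappa_1,\dots,\kappa_n\ge0$ with

$$\max_{\mathbf f}\sum_i\kappa_iE_{Q_i}(\mathbf f)<0 .$$

Each $E_{Q_i}$ is bounded, so we may perturb and rescale the $\kappa_i$ to be positive integers. Let $Q$ consist of $\kappa_i$ copies of each $Q_i$. Additivity gives $m_Q\in\Pi$. □

The next lemma turns any list into a hard instance. Resources climb through the prices in the list, and some are retired at each price. Since the algorithm cannot tell which will be retired, it earns no more from them than one fixed price would give. A quote may need resources at different prices simultaneously, so we run many staggered cohorts.

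**Lemma 3.3.** *Let $Q$ be a non-empty list, let $V=\max_{\mathbf f}c_{\mathbf f}(Q)$, and let $\epsilon>0$. There are a market and an integer $M\ge1$ with the following property. For every algorithm, some instance on this market has an allocation with histogram $Mm_Q$, while $\mathbb E[\mathrm{ALG}]\le M(V+\epsilon)$. Moreover:*

*(a) Only classes of $Q$ occur, and options with $b=0$ may be presented one at a time.*

*(b) If all sizes are 1, the allocation is integral.*

*(c) If all flags are 1, the allocation is optimal.*

*(d) If every class has a single slot, of size 1, the allocation uses every resource.*

*Proof.* The expected decisions of a randomized algorithm form a deterministic fractional algorithm with the same expected reward. So assume the algorithm is deterministic.

*The market.* Regard the slots of different entries of $Q$ as distinct. Let $y^{(1)}<\dots<y^{(K)}$ be the prices that occur in $Q$. Slot $s$ has *level* $k(s)$ if $y_s=y^{(k(s))}$. Let $k(q)$ be the highest level in quote $q$, and let $D$ be the largest difference $k(q)-k(s)$ over quotes $q$ and their slots $s$. For a large integer $N$, put $M=N^2$ and

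$$n_{\tau,k}=\sum_{s:\ \tau_s=\tau,\ k(s)\ge k}\lceil Na_s\rceil .$$

The market has cohorts $c=1,\dots,N+D$. Each contains $n_{\tau,1}$ resources of each type $\tau$. All resources start *active*.

*The requests.* In each round $t=2,\dots,N+D+K$, do the following.

1. For each entry $q$ of $Q$ with $k(q)<t\le k(q)+N$, issue $N$ identical requests. Their menu consists of all options of the class of $q$ that place each slot $s$ on an active resource of cohort $t-k(s)$.
2. For each cohort $c$ with $k=t-c\in\{1,\dots,K\}$ and each type $\tau$, retire the least loaded active resources of that cohort and type until $n_{\tau,k+1}$ remain.

The cohort indices in Step 1 lie in $\{1,\dots,N+D\}$. During Step 1 of round $c+k$, cohort $c$ has $n_{\tau,k}$ active resources of type $\tau$, and they are offered only to slots of level $k$.

*The offline allocation.* In round $c+k$, cohort $c$ retires $n_{\tau,k}-n_{\tau,k+1}$ resources of type $\tau$. Partition them into blocks, with one block of size $\lceil Na_s\rceil$ for each slot $s$ of type $\tau$ and level $k$.

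Consider the $N$ requests issued for $q$ in round $t$. For each slot $s$ of $q$, take its block in cohort $t-k(s)$. These blocks are disjoint and were active when the requests arrived. Serve each request by spreading one unit uniformly over all placements in these blocks.

Each block serves at most one pair $(q,t)$, so its resources have load at most $Na_s/\lceil Na_s\rceil\le1$. Each entry of $Q$ generates $N^2$ requests, so the histogram is $Mm_Q$.

If all sizes are 1, we can instead give the $i$-th request the $i$-th resource of each block, which proves (b). If all flags are 1, every request receives its largest possible reward, which proves (c). In case (d), we have $D=0$ and every block is used.

*The algorithm's reward.* Let $X_{c,\tau,k}$ be the load that the algorithm adds to the type-$\tau$ resources of cohort $c$ in round $c+k$. Applying (2) to every option it buys gives

$$\mathrm{ALG}\le N^2\sum_{q\in Q}b_qz_q+\sum_{c,\tau}\sum_k y^{(k)}X_{c,\tau,k}. \tag{6}$$

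This also holds if options with $b=0$ are presented one at a time.

Fix $c$ and a type $\tau$ that occurs in $Q$, and follow the average load of the active resources. In round $c+k$ it rises by $X_{c,\tau,k}/n_{\tau,k}$. Retirement does not lower it while active resources remain, and it never exceeds 1. Therefore

$$\sum_{k:\,n_{\tau,k}>0}\frac{X_{c,\tau,k}}{n_{\tau,k}}\le1,\qquad\text{so}\qquad\sum_k y^{(k)}X_{c,\tau,k}\le\max_k\, y^{(k)}n_{\tau,k}.$$

Let $p_\tau$ be a price $y^{(k)}$ that attains this maximum, and set $f_\tau(y)=p_\tau\mathbf 1\{y\ge p_\tau\}$. Then $f_\tau\in\mathcal F$, and the maximum equals $\sum_{s:\tau_s=\tau}\lceil Na_s\rceil f_\tau(y_s)$. Substituting in (6),

$$\mathrm{ALG}\le N^2\sum_q b_qz_q+(N+D)\sum_s\lceil Na_s\rceil f_{\tau_s}(y_s)\le N^2c_{\mathbf f}(Q)+O(N).$$

The hidden constant depends only on $Q$, since $f_{\tau_s}(y_s)\le y_s$. As $c_{\mathbf f}(Q)\le V$, the lemma follows for large $N$. □

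*Proof of Theorem 3.1.* If (3) holds, apply Lemma 3.1. Otherwise, Lemma 3.2 gives a list $Q$ with $0\le V<F(m_Q)$. Choose $\epsilon>0$ and $\theta<1$ with $V+\epsilon<\theta F(m_Q)$. Since $Mm_Q\in\Pi$, Lemma 3.3 shows that no algorithm meets $(\Pi,\theta F)$. □

## 4. Online Edge-weighted Bipartite Matching with General Predictions

Here the resources are the offline vertices. A class is a pair $(\tau,w)$, with one slot of size 1 and flag $b=1$. The histogram of a matching counts the offline vertices by type and matched weight. An unmatched vertex is counted with weight 0.

**Theorem 4.1.** *For an additive prediction $\Pi$ and a real function $F$ on classes, the following are equivalent.*

1. *Some fractional algorithm earns at least $F(m)$ whenever a maximum-weight matching has histogram $m\in\Pi$.*
2. *Some randomized integral algorithm has the same guarantee in expectation.*
3. *There are 1-Lipschitz functions $f_\tau\in\mathcal F$ with $\sum_{\tau,w}m_{\tau,w}f_\tau(w)\ge F(m)$ for all $m\in\Pi$.*

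*In particular, the optimal competitive ratio against $\Pi$ is*

$$\sup_{\mathbf f}\ \inf_{m\in\Pi}\ \frac{\sum_{\tau,w} m_{\tau,w}f_\tau(w)}{\sum_{\tau,w} m_{\tau,w}\,w},$$

*where the curves are 1-Lipschitz and $m$ has positive total weight.*

**Ranking-like Rounding.** The integral algorithm draws each price once, at the start.

> **Algorithm 2** Online matching with random prices
>
> 1. Independently draw a price $\pi_v$ for each offline vertex from the distribution $\nu$ of its type.
> 2. Match each arriving vertex $u$ to the free neighbor $v$ that maximizes $w_{uv}-\pi_v$, if this maximum is positive. Break ties by a fixed order.

**Lemma 4.1.** *If the curves are 1-Lipschitz, then for every matching $M^*$, Algorithm 2 has expected weight at least $\sum_{(u,v)\in M^*}f_{\tau(v)}(w_{uv})$.*

*Proof.* Split the weight of each chosen edge into the revenue $\pi_v$ of its offline endpoint and the utility $w_{uv}-\pi_v$ of its online endpoint.

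Fix $(u,v)\in M^*$ of weight $w$, and fix all prices except $\pi_v$. Let $z\ge0$ be the utility of $u$ in the run with $v$ deleted. At all times, the free set of the real run contains that of the run without $v$. Indeed, if the real run takes a vertex that is free in both, then the other run takes it too. So the real utility of $u$ is at least $z$.

Now suppose $\pi_v<w-z$. If $v$ is still free when $u$ arrives, the two runs have agreed so far, and $u$ takes $v$. So $v$ is matched in either case.

Write $f=f_{\tau(v)}$. By (1) and the continuity of $f$, the expected utility of $u$ plus the expected revenue of $v$ is at least $z+f((w-z)^+)$. This is at least $f(w)$ by the Lipschitz property. Summing over $M^*$ proves the lemma. □

*Proof of Theorem 4.1.* Lemma 4.1 and $f_\tau(0)=0$ show that (3) of the theorem implies (2). Taking expectations shows that (2) implies (1).

Now suppose statement 3 fails. For arbitrary curves $\mathbf f$,

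$$\varphi_{\mathbf f}(\tau,w)=\inf_{y\ge0}\big\{f_\tau(y)+(w-y)^+\big\}.$$

As a function of $w$, this is non-negative, non-decreasing, 1-Lipschitz and at most $f_\tau$. It is therefore a 1-Lipschitz member of $\mathcal F$. Hence no $\mathbf f$ satisfies the condition of Theorem 3.1.

Lemmas 3.2 and 3.3 now give, for every algorithm, an instance with an allocation of histogram $m\in\Pi$ on which it earns less than $F(m)$. By parts (b), (c) and (d), this allocation is a maximum-weight matching that covers every offline vertex. So statement 1 fails. □

Next, let each vertex carry a point prediction $p_v>0$, and let $w_v$ be its weight in a maximum-weight matching.

**Corollary 4.1.** *Let $F:[0,\infty)\to\mathbb R$. Some randomized algorithm guarantees $\mathbb E[\mathrm{ALG}]\ge\sum_vp_vF(w_v/p_v)$ on all instances if and only if*

$$\int_0^\infty\frac{\widehat F(y)}{y^2}\,dy\le1,\qquad\text{where}\quad\widehat F(y)=\max\Big\{0,\ \sup_{w\ge0}\big(F(w)-(w-y)^+\big)\Big\}.$$

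*Proof.* Use $p_v$ as the type and let $\Pi$ contain all histograms. The map $f\mapsto pf(\cdot/p)$ preserves both $\mathcal F$ and the Lipschitz constant. So, by Theorem 4.1, the guarantee is possible exactly when $F$ has a 1-Lipschitz majorant in $\mathcal F$. The function $\widehat F$ is the least non-negative, non-decreasing, 1-Lipschitz majorant of $F$, and it is infinite if there is none. □

We give three applications.

**Prediction Intervals.** Suppose $w_v\in[p_v,\Delta p_v]$ for all $v$. Ratio $\Gamma$ requires a majorant of $\Gamma w$ on $[1,\Delta]$. The least one is $(y-1+\Gamma)^+$ for $y\le1$ and $\Gamma\min\{y,\Delta\}$ for $y\ge1$. The integral condition becomes

$$\Gamma\ln\Delta-\ln(1-\Gamma)\le1 .$$

This recovers the ratio of Jiang et al. (2021) together with its optimality (compare Ma & Simchi-Levi, 2020).

**Total Error.** Let $\gamma=1-1/e$ and $f(y)=\min\{(y-1/e)^+,\gamma\}$. Then $f\in\mathcal F$, and $f(y)\ge\gamma(y-|y-1|)$ because $2\gamma\ge1$. So Algorithm 2 guarantees

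$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac1e\Big)\Big(\mathrm{OPT}-\sum_v|w_v-p_v|\Big).$$

If the total error is at most $\eta\cdot\mathrm{OPT}$ for some $\eta\in(0,1)$, the ratio is $\gamma(1-\eta)$. This is optimal even when $\eta$ is known.

To see this, let all predictions be 1. Take $n$ vertices of weight 1 and one of weight $W=1+\eta n/(1-\eta)$. Every 1-Lipschitz $f\in\mathcal F$ has $f(1)\le\gamma$, by the case $\Delta=1$ above. Also $f(W)/W\to0$ as $n\to\infty$. The bound follows from Theorem 4.1.

**A Known Weight Distribution.** Suppose there is one type, and we are told the empirical distribution of the optimal weights but not which vertex has which weight. Let $\Phi(p)$ be the fraction of weights above $p$. A 1-Lipschitz curve earns $\int f'(p)\Phi(p)\,dp$ per vertex, subject to $0\le f'\le1$ and $\int f'(p)\,dp/p\le1$. It is best to set $f'=1$ where $p\,\Phi(p)$ is largest. The optimal guarantee per vertex is therefore

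$$\sup\Big\{\int_A\Phi(p)\,dp\ :\ \int_A\frac{dp}{p}\le1\Big\}.$$

## 5. Online Hypergraph Matching with Predictions

Now every edge contains $d$ offline vertices. Under *edge arrivals* ($b=0$), edges arrive one at a time. Under *vertex arrivals* ($b=1$), each edge also contains one online vertex, which arrives with all its edges. Parallel edges are allowed.

The prediction is that some optimal matching uses only weights in $[1,\Delta]$. The benchmark may be the integral or the fractional optimum. The optimal ratio is the supremum of the ratios of fractional algorithms.

**Lemma 5.1.** *The optimal ratio is at least $\Gamma$ if and only if some $f\in\mathcal F$ satisfies*

$$\sum_{s=1}^d f(y_s)+bz\ge\Gamma w\quad\text{whenever } w\in[1,\Delta],\ \ y_s,z\ge0,\ \ \sum_sy_s+bz\ge w. \tag{7}$$

*Proof.* Sufficiency is Lemma 3.1. For necessity, let $\Pi$ contain all integer histograms on weights in $[1,\Delta]$, and apply Lemmas 3.2 and 3.3 with $F=\Gamma w$. By (a), all weights in the hard instance lie in $[1,\Delta]$, so the prediction holds. By (b), both benchmarks are at least the weight of the constructed allocation. □

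To state the solution of (7), let

$$\psi(r)=d\ln r-\frac{(r-1)(r+d-1)}{r}.$$

Then $\psi(1)=0$ and $\psi'(r)=-(r-1)(r-d+1)/r^2$. So for $d\ge3$, $\psi$ has a unique root $r_d>1$, and $r_d>d-1$. Also $r_d>e$, since $\psi(e)=2-e+(d-1)/e>0$.

For $r\ge\max\{1,d-1\}$, put $\alpha=1/(r+d-1)$ and $\beta=r\alpha$, so that $(d-1)\alpha+\beta=1$. For $w\ge1$, define

$$\overline y(w)=\frac{w+\sqrt{w^2-4(d-1)\alpha\beta w}}{2},\qquad \underline y(w)=\frac{\alpha\beta w}{\overline y(w)} .$$

These satisfy

$$\overline y+(d-1)\underline y=w,\qquad\frac1{\underline y}+\frac{d-1}{\overline y}=\frac1{\alpha\beta},\qquad\overline y\ge(d-1)\underline y. \tag{8}$$

As $w$ grows from 1 to $\Delta$, $\overline y$ increases from $\beta$ to $\Lambda:=\overline y(\Delta)$, and $\underline y$ weakly decreases from $\alpha$ to $\lambda:=\underline y(\Delta)$. Finally, let

$$I(r)=\ln\frac\Lambda\lambda+d\lambda\,\frac{\ln r}{\beta-\alpha},\qquad S(r)=1+\frac{d\lambda}{\beta-\alpha}.$$

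At $r=1$, we read $\ln r/(\beta-\alpha)$ as its limit $1/\alpha$.

**Theorem 5.1.** *For all $d\ge1$ and $\Delta\ge1$, the optimal fractional competitive ratio is $1/I(r)$, where:*

- *if $d\ge3$, then $r=r_d$ in both arrival models;*
- *if $d\le2$ and edges arrive, then $r=1$;*
- *if $d\le2$ and vertices arrive, then $r>1$ is any solution of $S(r)=I(r)$.*

A solution exists in the last case by continuity. As $r\downarrow1$, $S\to\infty$ while $I$ stays bounded. As $r\to\infty$, $S\to1$ while $I\ge\ln r$.

Setting $d=2$ and $r=1$ gives the formula for graphs in Section 1.1. At $\Delta=1$, we have $I=S\ln r$ and $S=(r+d-1)/(r-1)$. The derivative of $1/I$ then has the sign of $\psi$, which gives the formula for unweighted hypergraphs.

| $d$ | Arrivals | $\Delta=1$ | $\Delta=3$ | $\Delta=10$ | $\Delta=100$ |
|---|---|---|---|---|---|
| 1 | edge | 1 | 0.477 | 0.303 | 0.178 |
| 1 | vertex | 0.632 | 0.418 | 0.287 | 0.175 |
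| 2 | edge | 0.500 | 0.295 | 0.214 | 0.143 |
| 2 | vertex | 0.462 | 0.293 | 0.214 | 0.143 |
| 3 | either | 0.364 | 0.243 | 0.186 | 0.130 |
| 4 | either | 0.311 | 0.219 | 0.171 | 0.123 |

*Table 1. Optimal fractional ratios, rounded. The first two rows are the adversarial-order ratios of Jiang et al. (2021).*

### 5.1. Analysis

Let $\rho$ equal 0 below $\alpha$ and 1 from $\beta$ onwards, and let it be linear in between. Define

$$h(y)=\big(\min\{y,\Lambda\}-\lambda\big)^++d\lambda\,\rho(y),\qquad f=\frac{h}{I(r)}.$$

Since $\int h(y)y^{-2}dy=\int dh(y)/y=I(r)$, we have $f\in\mathcal F$.

**Lemma 5.2.** *For $r$ as in Theorem 5.1, $f$ satisfies (7) with $\Gamma=1/I(r)$.*

*Proof.* Suppose first that $\sum_sy_s\ge w$ for some $w\in[1,\Delta]$.

We have $\sum_s\rho(y_s)\ge1$. This is clear if some $y_s\ge\beta$, which always happens when $r=1$. Otherwise the sum is at least $(1-d\alpha)/(\beta-\alpha)=1$.

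We also have $\sum_s(\min\{y_s,\Lambda\}-\lambda)^+\ge w-d\lambda$. If some $y_s\ge\Lambda$, its term is $\Lambda-\lambda=\Delta-d\lambda$. Otherwise each term is at least $y_s-\lambda$.

Together these give $\sum_sh(y_s)\ge w$, which proves the case $b=0$.

For $b=1$, it suffices that $f$ is 1-Lipschitz, because we may then add $z$ to $y_1$ and use the first case. The largest slope of $h$ is $S(r)$. If $d\le2$, then $S(r)=I(r)$ by the choice of $r$. If $d\ge3$, then $\Lambda/\lambda\ge r>e$ gives $I(r)\ge S(r)\ln r\ge S(r)$. □

### 5.2. Optimality

We use one published result.

**Fact 5.1** (Wang & Wang, 2011). *Suppose a probability distribution on $[\alpha,\beta]$ has a non-increasing density and mean at least $\alpha+(\beta-\alpha)/d$. Then there are $d$ random variables, each with this distribution, whose sum is almost surely constant.*

The idea of pairing ramp functions with such couplings comes from bounds on sums of dependent risks (Embrechts & Puccetti, 2006; Puccetti & Rüschendorf, 2013).

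**Lemma 5.3.** *There is a finite non-zero measure $\mu$ on triples $(y,z,w)$ allowed in (7) with two properties.*

1. *The function $f$ satisfies (7) with equality $\mu$-almost everywhere, for $\Gamma=1/I(r)$.*
2. *The sum of the marginals of $y_1,\dots,y_d$ has density $t^{-2}$ on $[\lambda,\infty)$ and density at most $t^{-2}$ on $(0,\lambda)$.*

*Proof.* We add three measures.

*High prices.* Take $t>\Lambda$ with density $t^{-2}$. Set $y_1=t$, $z=0$ and $w=\Delta$. If $d\ge2$, set every other coordinate to $a=(\Delta-t)^+/(d-1)$, which is less than $\lambda$. Equality holds because $h(t)=\Delta$ and $h(a)=0$.

The first coordinate covers $[\Lambda,\infty)$. The others have total density $(d-1)^2/t^2$ at a point $a\in(0,\lambda)$. This is at most $a^{-2}$, since $(d-1)a\le(d-1)\lambda\le\Lambda\le t$.

*Paired prices.* Take $t\in(\beta,\Lambda)$ with density $t^{-2}$, and define $w$ by $\overline y(w)=t$. Set $y_1=t$ and $z=0$, and set every other coordinate to $\underline y(w)$. Then

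$$\sum_sh(y_s)=\big(\overline y+(d-1)\lambda\big)+(d-1)\big(\underline y-\lambda\big)=w .$$

The first coordinate covers $[\beta,\Lambda]$. By the middle identity in (8), the others together have the required inverse-square density on $[\lambda,\alpha]$. For $d=1$, this interval is a single point.

*Middle prices.* This part is absent when $r=1$. Otherwise, we construct variables $Y_1,\dots,Y_d$ with $\sum_sY_s\le1$, each with density proportional to $t^{-2}$ on $[\alpha,\beta]$.

- If $d=1$, then $Y_1\le\beta=1$.
- If $d=2$, define $Y_2$ by $1/Y_1+1/Y_2=1/\alpha+1/\beta=1/(\alpha\beta)$. Both reciprocals are uniform on $[1/\beta,1/\alpha]$. Their product is at least $1/(\alpha\beta)$, so $Y_1+Y_2=Y_1Y_2/(\alpha\beta)\le1$.
- If $d\ge3$, the mean is $\frac{r\ln r}{(r-1)(r+d-1)}$. Since $\psi(r)=0$, this equals $1/d=\alpha+(\beta-\alpha)/d$. Fact 5.1 gives variables with sum exactly 1.

Set $y=Y$, $z=1-\sum_sY_s$ and $w=1$, and give this law total mass $(1/\alpha-1/\beta)/d$. Its marginals then sum to the density $t^{-2}$ on $[\alpha,\beta]$.

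On this interval, $h$ is linear with slope $S(r)$, and $h(1/d)=1/d$. So $\sum_sh(Y_s)=1-zS(r)$. If $d\ge3$, then $z=0$. If $d\le2$, then $b=1$ and $S(r)=I(r)$. In both cases $\sum_sf(Y_s)+bz=1/I(r)$, as required. □

*Proof of Theorem 5.1.* Lemmas 5.1 and 5.2 show that the optimal ratio is at least $1/I(r)$.

Conversely, let $\tilde f\in\mathcal F$ satisfy (7) with ratio $\tilde\Gamma$. Integrate (7) against $\mu$. By the second property in Lemma 5.3 and $\tilde f(0)=0$,

$$\tilde\Gamma\int w\,d\mu\ \le\ \int_0^\infty\frac{\tilde f(t)}{t^2}\,dt+b\int z\,d\mu\ \le\ 1+b\int z\,d\mu .$$

For our function $f$ and ratio $1/I(r)$, both inequalities are equalities. This follows from the first property, because $f$ vanishes below $\lambda$ and $\int f(t)t^{-2}dt=1$. Hence $\tilde\Gamma\le1/I(r)$. □

## 6. Conclusion and Future Directions

For fractional online packing under additive predictions, finding the best linear guarantee is the same as finding the best static price curves. The matching hard instance then comes from Lemma 3.3.

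Three directions remain open.

1. Our adversary uses large markets and large menus. What replaces Theorem 3.1 when their sizes are bounded, or when the prediction is not additive?
2. We have a lossless rounding only for bipartite matching with vertex arrivals. For $d\ge2$, Theorem 5.1 bounds what integral algorithms can achieve but does not determine it.
3. Our results do not address the random-arrival questions of Jiang et al. (2021). There an algorithm can learn from early arrivals, so a characterization would need a richer family of certificates.
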